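# Sequentially Lifted Cover Inequalities for 0-1 Knapsack Problems: Lower Bounds for Variable and Split Branching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu, Nemhauser, and Savelsbergh gave 0-1 knapsack instances with $n$ variables on which branch-and-cut with variable branching and simple lifted cover inequalities (LCIs) needs $2^{n/20}$ nodes. We remove the restriction to simple LCIs and strengthen their theorem in two ways. For variable branching with all sequential LCIs of the knapsack constraint and of earlier cuts, we give explicit instances that need $2^{n-O(\sqrt n)}$ nodes. Our main result allows branching on arbitrary split disjunctions, split cuts, and sequential LCIs of any inequality that is valid for the knapsack solutions consistent with the fixed variables. Every lower bound for refuting a subset-sum equation by split branching alone carries over to such algorithms, on a knapsack instance with a constant factor more variables. Consequently, there are instances for which the number of nodes plus the number of split cuts is $2^{\Omega(n^{1/6-\epsilon})}$ for every $\epsilon>0$.

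---

Let $N=\{1,\dots,n\}$ and $B^n=\{0,1\}^n$, and let

$$P=\{x\in B^n: ax\le b\},$$

where the data are integers with $0<a_j\le b$. We write $a(S)=\sum_{j\in S}a_j$, and likewise for other vectors. A *cover* is a set of items whose weight exceeds the capacity. It is *minimal* if none of its proper subsets is a cover.

Take disjoint sets $C_1,C_2\subseteq N$ such that $|C_1|\ge2$ and $C_1$ is a minimal cover for the capacity $b-a(C_2)$. The inequality $\sum_{j\in C_1}x_j\le|C_1|-1$ holds when the variables in $C_2$ are fixed to 1 and those outside $C_1\cup C_2$ are fixed to 0. Releasing the fixed variables one at a time, each with its best coefficient, gives a sequential *lifted cover inequality* (LCI)

$$\sum_{j\in C_1}x_j+\sum_{j\in N\setminus C_1}\alpha_jx_j\le |C_1|-1+\alpha(C_2). \tag{1}$$

The LCI is *simple* if $C_2=\emptyset$. Since (1) is again a knapsack constraint, it has LCIs of its own, which are said to be of *higher order*.

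Jeroslow [13] and Chvátal [4] found knapsack instances that force exponentially large branch-and-bound trees. Gu, Nemhauser, and Savelsbergh [9, Theorem 10] showed that simple LCIs of all orders do not remove this difficulty. Their instances need $2^{n/20}$ nodes, which is $2^{\Omega(t^{1/3})}$ in terms of the input length $t$. Hunsaker and Tovey [11] proved that, with high probability, Chvátal's random instances still need exponentially many nodes after all simple LCIs are added. We know of no stronger published results of this kind; see also the discussion in Prasad et al. [14].

Both results assume variable branching, and both concern simple LCIs, whose coefficients are less than $n$. General LCIs behave differently. An example of Gu, reproduced by Chen and Dai [3], has exponentially large coefficients, and Chen and Dai prove that computing a general LCI is NP-hard.

A separate line of work treats *split disjunctions* $\pi x\le\pi_0\ \vee\ \pi x\ge\pi_0+1$, with $(\pi,\pi_0)$ integral. Pudlák [15] and Dash [6] proved lower bounds for proofs by Chvátal–Gomory cuts and by split cuts. Dadush and Tiwari [5] and Dey, Dubey, and Molinaro [7] proved lower bounds for split branching on 0-1 programs with exponentially many constraints. Gläser and Pfetsch [8] obtained the bound $2^{\Omega(n^{1/6-\epsilon})}$ for programs of polynomial size. These results do not account for LCIs, whose validity rests on the exact solution of knapsack problems.

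In Section 1, we prove two bounds on the coefficients of general LCIs.

In Section 2, we consider variable branching with all LCIs, whether simple or not, local or global, and of any order. We give instances with coefficients $O(\sqrt n)$ that need $2^{n-O(\sqrt n)}$ nodes. This exponent is asymptotically that of complete enumeration. With bounded coefficients we obtain $2^{\Omega(t)}$ nodes.

In Section 3, we allow split branching and split cuts. We also allow LCIs of any inequality that is valid for the points of $P$ consistent with the fixed variables, and all simultaneous up-liftings of covers of the knapsack constraint. We show that adding linearly many items to an infeasible subset-sum equation gives an instance that is at least as hard for these algorithms as the equation is for split branching alone. With the interpolation theorem of [8], this yields the bound $2^{\Omega(n^{1/6-\epsilon})}$ on the number of nodes plus split cuts. The cover-based cuts are not counted in any of our bounds.

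## 1. Coefficients of LCIs

We first recall the lifting procedure; see, for example, [3]. Let $S$ be the set of variables introduced so far, starting from $S=C_1$ with $\alpha_j=1$ for $j\in C_1$. The current capacity and right-hand side are

$$c=b-a(C_2\setminus S),\qquad \beta=|C_1|-1+\alpha(C_2\cap S).$$

For $z\ge0$, put $\phi(z)=\max\{\alpha(T):T\subseteq S,\ a(T)\le z\}$. The next variable $j$ receives the coefficient

$$\alpha_j=\begin{cases}\beta-\phi(c-a_j)&\text{if } j\notin C_2\quad\text{(up-lifting)},\\ \phi(c+a_j)-\beta&\text{if } j\in C_2\quad\text{(down-lifting)}.\end{cases}\tag{2}$$

The order is arbitrary, except that up-lifting requires $a_j\le c$.

Each step preserves validity, so $\phi(c)\le\beta$. For any fixed $i\in C_1$, the set

$$T_0=(C_1\setminus\{i\})\cup(C_2\cap S)$$

has $a(T_0)\le c$ and $\alpha(T_0)=\beta$. Thus $\phi(c)=\beta$ throughout, and all coefficients are nonnegative integers.

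The procedure applies to any linear inequality and any face $\Phi$ of $[0,1]^n$. We substitute the variables fixed in $\Phi$ and complement those with negative coefficients. We then discard those whose coefficient is zero or exceeds the right-hand side, and lift a cover of what remains. Written in the original variables, with coefficient 0 on the fixed and discarded ones, the result is an *LCI of that inequality on $\Phi$*. It is valid for the 0-1 solutions of the inequality in $\Phi$.

**Proposition 1.** For every integer $s$ with $0\le s<n$, an LCI of any inequality on any face has more than $s$ coefficients of absolute value at most $2^s$.

*Proof.* Complementing does not change absolute values, so we work in the complemented variables. By (2) and $\beta=\phi(c)$, each lifted coefficient is at most the sum $\alpha(S)$ of the earlier ones. List the fixed and discarded variables first, then $C_1$, and then the others in lifting order. By induction, the $i$th coefficient is at most $2^{i-1}$. The first $s+1$ variables have the required property. ■

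If the weights are within a factor of two of each other, the coefficients remain bounded.

**Proposition 2.** If all weights of a knapsack constraint lie in $[\ell,2\ell]$ for some $\ell>0$, then each of its LCIs, on any face, has coefficients in $\{0,1,\dots,6\}$.

*Proof.* Any two items together weigh at least as much as any single item. At a given step, let $A$ be the largest coefficient on $S\setminus C_2$.

Suppose that $j$ is down-lifted, and let $T$ attain $\phi(c+a_j)$. Delete two members of $T\setminus C_2$, or all of them if there are fewer than two. The remaining set has weight at most $c$: in the first case we removed weight at least $a_j$, and in the second it is a subset of $T_0$. Hence $\phi(c+a_j)\le\beta+2A$, that is, $\alpha_j\le2A$.

It remains to show that up-lifted coefficients are at most 3. Suppose that $j$ is up-lifted. Deleting two members of $T_0$ leaves weight at most $c-a_j$, so $\alpha_j$ is at most the sum of the coefficients of any two members of $T_0$. If $|C_1|\ge3$, this gives $\alpha_j\le2$.

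If $|C_1|=2$, then $\alpha_j\le\beta=1$ until the first down-lifting. The first down-lifted variable therefore has coefficient at most 2. From then on $T_0$ contains that variable and a member of $C_1$, so $\alpha_j\le3$. ■

Both of the following sections measure how far a cut is from being proportional to the weights. For $\alpha,w\in\mathbb R^F$, linear programming duality gives

$$\Delta:=\min_{\lambda\in\mathbb R}\sum_{j\in F}|\alpha_j-\lambda w_j|=\max\{\alpha v: wv=0,\ v\in[-1,1]^F\},\tag{3}$$

and both optima are attained.

## 2. Branch-and-Cut with Variable Branching

All our instances have the form

$$KP(a,b):\qquad \max\{ax: ax\le b,\ x\in B^n\}.$$

In this section, $\sigma$ is an integer with $1\le\sigma\le n$, and

$$a_j=2\sigma+2\lceil \sigma j/n\rceil\quad(j\in N),\qquad b=\text{the odd member of }\{a(N)/2,\ a(N)/2+1\}.\tag{4}$$

The weights lie in $[2\sigma,4\sigma]$. As in Jeroslow's example [13], they are even and $b$ is odd, so the optimal value is less than $b$. Put

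$$h=\left\lceil\max\{12\sqrt n,\ 2n/\sigma\}\right\rceil.$$

If $l-j\ge h$, then

$$a_l-a_j\ge 2(\sigma h/n-1)\ge \sigma h/n.\tag{5}$$

Consider a face $\Psi$ of $[0,1]^n$. Let $F$ be its set of free variables, and let $r$ be the capacity left by the variables fixed to 1. We call $\Psi$ *balanced* if

$$|F|=72h\quad\text{and}\quad a(F)/3\le r\le 2a(F)/3.$$

In that case, let $x^\Psi$ be the point of $\Psi$ whose free coordinates all equal $r/a(F)$. It satisfies $ax^\Psi=b$.

To handle LCIs of higher order, we show that $x^\Psi$ lies in the integer hull of each first-order LCI.

**Proposition 3.** Let $\Psi$ be balanced, and let $\alpha x\le\beta$ be valid for $P\cap\Psi$, with $\alpha\in\{0,\dots,6\}^n$. Then

$$x^\Psi\in\operatorname{conv}\{x\in B^n\cap\Psi:\alpha x\le\beta\}.\tag{6}$$

*Proof.* Substitute the fixed variables and adjust $\beta$, so that all vectors are indexed by $F$. Let $Z=\{j\in F:\alpha_j>0\}$. If $a(Z)\le r$, validity gives $\alpha(F)\le\beta$. The inequality then holds on all of $\Psi$, and (6) follows.

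Otherwise $4\sigma|Z|\ge a(Z)>a(F)/3\ge48\sigma h$, so $|Z|>12h$. Some value $\kappa\in\{1,\dots,6\}$ is therefore the coefficient of $2h$ variables $j_1<\dots<j_{2h}$. Pair $j_i$ with $j_{i+h}$ for $i=1,\dots,h$.

Let $\Delta,\lambda,v$ be given by (3) with $w=a$. For each pair $j<l$,

$$a_l(\kappa-\lambda a_j)-a_j(\kappa-\lambda a_l)=\kappa(a_l-a_j)\ge\sigma h/n$$

by (5). Hence $|\kappa-\lambda a_j|+|\kappa-\lambda a_l|\ge h/(4n)$. Summing over the pairs gives $\Delta\ge h^2/(4n)\ge36$.

The point $x^\Psi+v/3$ lies in $\{x\in[0,1]^F:ax\le r\}$. A vertex of this polytope maximizing $\alpha x$ has at most one fractional coordinate. Rounding that coordinate down gives a feasible 0-1 point and loses at most 6. By validity,

$$\beta\ge\alpha x^\Psi+\Delta/3-6\ge\alpha x^\Psi+6.$$

Thus $x^\Psi$ lies in $\{x\in[0,1]^F:\alpha x\le\beta-6\}$. Each vertex of this second polytope has at most one fractional coordinate, and both roundings of that coordinate satisfy $\alpha x\le\beta$. This proves (6). ■

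We now specify the algorithms. The root of a *branch-and-cut tree* starts with the LP relaxation of $KP(a,b)$. Each node receives finitely many cuts, one after another, and is then fathomed or branched on. Children inherit all constraints of their parent.

A node may be fathomed if its LP is infeasible, or if its LP value, rounded down, is at most the optimal value of $KP(a,b)$. This includes fathoming by integrality and amounts to providing an optimal solution at the outset.

Every cut comes with a face $\Phi$ of $[0,1]^n$ that contains the feasible region of the LP at the time the cut is added. Proper faces allow local cuts, which exploit fixed variables. In this section, a branching sets a variable not yet branched on to 0 or 1, and a cut may be

- **(A1)** an LCI of $ax\le b$ on $\Phi$, or
- **(A2)** any inequality valid for the 0-1 points of $\Phi$ that satisfy one cut already present at the node.

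Rule (A2) includes LCIs of every higher order. The algorithm of [9] is a special case.

**Theorem 4.** Every branch-and-cut tree for the instance (4) that uses variable branching and cuts (A1) and (A2) has at least

$$2^{\,n-72h-1}=2^{\,n-O(\sqrt n+n/\sigma)}$$

nodes.

*Proof.* We may assume that $72h\le n$.

We first show that a node cannot be fathomed if its branching constraints hold on some balanced face $\Psi$. We claim that every cut on the path to that node satisfies (6), and we argue in the order in which the cuts are added.

When a cut is added, $x^\Psi$ is feasible for the current LP by induction, so $x^\Psi\in\Phi$. Since $x^\Psi$ is in the relative interior of $\Psi$, we have $\Psi\subseteq\Phi$. For a cut (A1), Propositions 2 and 3 give (6). For a cut (A2), every 0-1 point of $\Psi$ that satisfies the earlier cut satisfies the new one, so (6) is inherited. Hence $x^\Psi$ is feasible at the node. Its value $b$ is an integer greater than the optimum, so the node cannot be fathomed.

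Now walk down from the root, choosing each child with probability $1/2$, until $n-72h$ variables are fixed. If a leaf is reached earlier, continue by repeatedly fixing the free variable of least index to a random value. There are $2^{n-72h}$ equally likely outcomes, each a face with $72h$ free variables.

Along the walk, consider $X=r-a(F)/2$. Initially $|X|\le1$. Fixing $x_j$ changes $X$ by $\pm a_j/2$, with both signs equally likely given the past. At the end, therefore,

$$E[X^2]\le1+4\sigma^2n\le5\sigma^2n.$$

An unbalanced outcome has $|X|>a(F)/6\ge24\sigma h$. By Markov's inequality, this has probability at most $5n/(576h^2)<1/2$.

So at least $2^{n-72h-1}$ outcomes are balanced. By the first part of the proof, the walk to such an outcome meets no leaf. These outcomes are therefore distinct nodes of the tree. ■

For $\sigma=\lceil\sqrt n\rceil$ the bound is $2^{n-O(\sqrt n)}$, while complete enumeration uses fewer than $2^{n+1}$ nodes. For fixed $\sigma>144$ the bound is $2^{(1-144/\sigma)n-O(1)}$ and the input length is $t=O(n)$. The tree then has $2^{\Omega(t)}$ nodes.

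## 3. Branch-and-Cut with Split Disjunctions

A single rounding cut solves the instances (4), so split disjunctions call for a different construction.

A *split tree* is a binary tree that branches on a split disjunction at each internal node. The *cell* of a leaf is the polyhedron defined by the branching constraints on its path. The tree *refutes* a polytope $Q$ if no cell meets $Q$. For $Q\subseteq[0,1]^m$ without integer points, let $\tau(Q)$ be the least number of leaves in such a refutation. Enumeration gives $\tau(Q)\le2^m$. Allowing disjunctions with $\pi=0$ does not affect $\tau$, because they can be removed.

We start from any polytope

$$Q=\{\xi\in[0,1]^m: g\xi=g_0\}\tag{7}$$

without integer points, where $g_1,\dots,g_m$ are positive integers and $g_0$ is an integer with $0\le g_0\le\sum_{j=1}^m g_j$. We will add items with two properties. A small tree must leave almost all of them fractional at some leaf, and a point at which almost all of them are fractional satisfies every LCI.

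The first proposition supplies their weights. It uses the standard pairwise independence of random subset sums, as in Impagliazzo and Naor [12].

**Proposition 5.** Let $s\ge15$ and $1\le q\le2^{s+3}$ be integers. There is a list of $8s$ integers in $[q,2q)$ such that, after any $s$ entries are deleted, the subset sums of the remaining entries attain every residue modulo $q$.

*Proof.* Choose the entries independently and uniformly. Fix $7s$ positions and a residue. Modulo $q$, the sums over nonempty subsets of these positions are uniform. They are also pairwise independent, since of two distinct subsets one contains a position that the other lacks. By Chebyshev's inequality, the residue is missed with probability at most $q/(2^{7s}-1)$. The probability that the list fails is thus at most

$$\binom{8s}{s}\frac{q^2}{2^{7s}-1}\le(8e)^s\,2^{2s+6}\,2^{1-7s}<2^{7-s/2}<1.\qquad■$$

Put

$$s=65m,\qquad G=1+\sum_{j=1}^m g_j,\qquad q_i=2^{s+2}+i\quad(i=1,\dots,16).$$

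For each $i$, form a list of $64s$ numbers: $8s$ *residue* numbers given by Proposition 5 with $q=q_i$, and $56s$ *base* numbers equal to $q_i$. For each entry create two *twin* items $j$, with $u_j$ equal to that entry. These items form *block* $i$, which has $16s$ residue items and $112s$ base items.

Let $J$ be the set of all added items. It consists of $M=1024s$ pairs of twins. Put $U=u(J)/2$, and define $KP(a,b)$ on $N=\{1,\dots,m\}\cup J$ by

$$a_j=g_j\quad(1\le j\le m),\qquad a_j=Gu_j\quad(j\in J),\qquad b=g_0+GU.\tag{8}$$

This instance has $n=m+2048s=O(m)$ variables. A 0-1 point of value $b$ would have first $m$ coordinates $\xi$ with $g\xi\equiv g_0\pmod G$, and hence $g\xi=g_0$. The optimal value is therefore less than $b$.

For $p\in[0,1]^n$, let $F(p)=\{j\in J:|p_j-1/2|\le1/8\}$. We call $p$ *central* if

$$\sum_{j\in J}u_jp_j=U\quad\text{and}\quad|N\setminus F(p)|\le s.$$

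A *cover on a face* $\Phi$ is a set of free variables that, together with the variables fixed to 1, has weight greater than $b$.

**Proposition 6.** Let $p$ be a central point in a face $\Phi$, and let $\alpha x\le\beta$ be valid for $P\cap\Phi$. Then $\alpha p\le\beta$ in each of the following cases:

1. $\alpha$ is integral and more than $s$ of its entries have absolute value at most $2^s$.
2. $\alpha$ is real and $\alpha_j=1$ for all $j$ in some cover $C$ on $\Phi$.

*Proof.* Suppose that $\alpha p>\beta$. Let $F=F(p)$, and let $\Delta,\lambda,v$ be given by (3) for the restrictions of $\alpha$ and $w=u$ to $F$. Put $d_j=\alpha_j-\lambda u_j$ for $j\in J$. We first show that

$$\Delta<16\lambda.\tag{9}$$

Extend $v$ by zeros and set $p'=p+v/8$. Then $p'_j\in[1/4,3/4]$ for $j\in F$, and

$$\sum_{j\in J}u_jp'_j=U,\qquad\sum_{j\in J}d_jp'_j=\sum_{j\in J}d_jp_j+\Delta/8.$$

Choose a block $i$ whose intersection $R$ with $F$ satisfies $\sum_{j\in R}|d_j|\le\Delta/16$. We round $p'$ to a 0-1 point $\hat x$ in three steps, without changing any coordinate at which $p$ is integral.

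First, round each fractional coordinate among $1,\dots,m$ in a direction that does not decrease $\alpha x$.

Second, consider the points of $[0,1]^{J\setminus R}$ that have the same $u$-weight as $p'$ on $J\setminus R$ and agree with $p$ wherever $p$ is integral. Take a vertex of this polytope maximizing $\sum_{j\in J\setminus R}d_jx_j$. It has at most one fractional coordinate, which we round without decreasing that sum. This defines $\hat x$ on $J\setminus R$.

Third, we select items of $R$ whose total $u$-weight is exactly

$$z=U-1-\sum_{j\in J\setminus R}u_j\hat x_j.$$

To see that this is possible, note that every $u_j$ is at most $2q_{16}-1$. Hence $z$ differs from $\sum_{j\in R}u_jp'_j$ by at most $2q_{16}\le3q_i$. Let $\mu\ge111s$ be the number of base items in $R$. Then $\mu q_i\le u(R)\le(\mu+32s)q_i$, and so

$$16s\le\frac\mu4-3\le\frac z{q_i}\le\frac{3\mu}4+24s+3\le\mu.$$

All but at most $s$ entries of the $i$th residue list are represented in $R$. By Proposition 5, some set of at most $8s$ residue items in $R$ has $u$-weight congruent to $z$ modulo $q_i$. This weight is less than $16sq_i\le z$. Adding at most $\mu$ base items therefore brings it to exactly $z$.

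We now have $\sum_{j\in J}u_j\hat x_j=U-1$, so $a\hat x\le(G-1)+G(U-1)<b$. Thus $\hat x\in P\cap\Phi$. The third step decreases $\sum_{j\in J}d_jx_j$ by at most $\Delta/16$. Since $\alpha_j=d_j+\lambda u_j$ on $J$,

$$\alpha p>\beta\ge\alpha\hat x\ge\alpha p+\frac\Delta8-\frac\Delta{16}-\lambda.$$

This proves (9). In particular $\lambda>0$, and $F$ does not contain 16 disjoint pairs $\{j,l\}$ with $|d_j-d_l|\ge\lambda$.

*Case 1.* Form 16 disjoint pairs in $F$, each consisting of a base item $j$ of block 1 and a base item $l$ of block 2. Since $u_l=u_j+1$, we have $d_l-d_j=\alpha_l-\alpha_j-\lambda$. If $\lambda\le1/2$, the integrality of $\alpha$ gives $|d_l-d_j|\ge\lambda$ for all 16 pairs, which is impossible. Hence $\lambda>1/2$, and every $j\in F$ satisfies

$$\alpha_j\ge\lambda u_j-\Delta>\lambda(2^{s+2}-16)>2^{s+1}-8\ge2^s.$$

At most $s$ variables lie outside $F$, so this contradicts the assumption on $\alpha$.

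*Case 2.* Let $I$ be the set of variables fixed to 1 in $\Phi$. We have $a(C\cup I)>GU$, and the first $m$ items weigh less than $G$ in total. Hence $u((C\cup I)\cap J)\ge U\ge1000sq_{16}$.

Let $W$ be the set of base items in $C\cap F$. At most $257s$ items of $J$ are residue items or lie outside $F$, and their total $u$-weight is less than $514sq_{16}$. Since $I\cap F=\emptyset$, it follows that $u(W)\ge486sq_{16}$, and so $|W|\ge486s$.

At most $112s$ base items share one value of $u_j$. We can therefore pair the 16 lightest members of $W$ with the 16 heaviest, and each pair has $u_j\ne u_l$. Since $\alpha_j=\alpha_l=1$, each pair has $|d_j-d_l|=\lambda|u_j-u_l|\ge\lambda$, a contradiction. ■

We now let a branch-and-cut tree branch on arbitrary split disjunctions. With $\Phi$ as in Section 2, a cut may be

- **(B1)** an LCI, on $\Phi$ or on a larger face, of any inequality valid for $P\cap\Phi$;
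- **(B2)** any inequality valid for $P\cap\Phi$ whose coefficients equal 1 on some cover on $\Phi$; or
- **(B3)** a *split cut*, that is, a rational inequality valid for the intersection of the current LP region with each side of some split disjunction.

Rule (B1) includes LCIs of all orders, LCIs of facets of $\operatorname{conv}(P)$, and LCIs of aggregations of valid inequalities. Rule (B2) includes every simultaneous up-lifting of a cover of the knapsack constraint, such as the sequence independent liftings of [10, 14].

The next theorem is our main result. Its proof draws on two earlier ideas. Gläser and Pfetsch [8, Corollary 9] show that a product of two polytopes is as hard to refute as its easier factor. Convex combinations of the 0-1 points in one leaf are used by Dey, Dubey, and Molinaro [7].

**Theorem 7.** Let $Q$ be as in (7). Suppose that a branch-and-cut tree for the instance (8) uses split branching and cuts (B1)–(B3), and has $L$ leaves and $K$ split cuts. Then

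$$L+2K\ge\tau(Q),$$

regardless of the number of cuts (B1) and (B2).

*Proof.* We first replace split cuts by branchings, in the usual way [2, 8]. Scale a split cut to $\gamma x\le\gamma_0$ with integer data, and branch on $\gamma x\le\gamma_0\vee\gamma x\ge\gamma_0+1$. In the first child, continue as before. In the second, branch on the disjunction that produced the cut, which gives two infeasible leaves. We obtain a tree with $L'=L+2K$ leaves and no split cuts.

Suppose that $L'<\tau(Q)$, so that also $L'<2^m$. For $y\in B^M$, write $(\xi,y,\mathbf 1-y)$ for the point whose first $m$ coordinates are $\xi$ and whose $l$th pair of twins has the values $y_l$ and $1-y_l$. For fixed $y$, substituting this point into the branching disjunctions gives a split tree in $\xi$ with $L'$ leaves. This tree does not refute $Q$. So there is a point $\xi^y\in Q$ such that $(\xi^y,y,\mathbf 1-y)$ lies in the cell of some leaf.

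One leaf occurs for a set $Y\subseteq B^M$ with $|Y|>2^{M-m}$. Let

$$p=(\bar\xi,\bar y,\mathbf 1-\bar y)$$

be the average of the corresponding points. By convexity, $p$ lies in the cell of this leaf and $\bar\xi\in Q$. Moreover, $\sum_{j\in J}u_jp_j=U$, and hence $ap=b$.

The binary entropy function satisfies $H(\theta)\le1-2(\theta-1/2)^2$. Subadditivity of entropy, applied to the uniform distribution on $Y$, gives

$$M-m<\log_2|Y|\le\sum_{l=1}^MH(\bar y_l)\le M-2\sum_{l=1}^M(\bar y_l-1/2)^2.$$

Fewer than $32m$ indices $l$ can therefore have $|\bar y_l-1/2|>1/8$. Thus $|N\setminus F(p)|\le m+64m=s$, and $p$ is central.

Finally, consider the cuts on the path to this leaf, in order. If $p$ satisfies all earlier cuts, it lies in the current LP region and hence in the face $\Phi$ of the next cut. A cut (B1) falls under Case 1 of Proposition 6, by Proposition 1. A cut (B2) falls under Case 2. So $p$ satisfies every cut on the path. The LP value at the leaf is then $b$, and the leaf cannot have been fathomed, a contradiction. ■

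It remains to find an equation (7) with large $\tau(Q)$. We use two published results on *monotone real circuits*, whose gates are arbitrary nondecreasing functions of two real arguments. Logarithms are to base 2.

**Theorem 8.** (Gläser and Pfetsch [8, Theorem 4]) Consider a system

$$A_1x+D_1z\le f_1,\qquad A_2y+D_2z\le f_2$$

with integer data, $D_1\ge0$ and $D_2\le0$, in a total of $\nu$ variables restricted to $[0,1]$. For $i=1,2$, let $Z_i$ be the set of 0-1 vectors $z$ for which the $i$th subsystem has a 0-1 solution. If a split tree with $L$ leaves refutes the system, then $Z_1$ and $Z_2$ are separated by a monotone real circuit of size at most

$$50(\nu+1)^2L^2\left[(\nu+2)^2\log(10\nu^3+3)\right]^{\log((4\nu+5)L)}.$$

**Theorem 9.** (Pudlák [15], as stated in [8, Theorem 2]) Let $k=\lfloor\frac18(r/\log r)^{2/3}\rfloor$. A monotone real circuit that separates the $(k-1)$-colorable graphs on $r$ vertices from those containing a $k$-clique has size $2^{\Omega((r/\log r)^{1/3})}$.

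The next proposition puts the clique-coloring bound of [8] into the form (7) by standard encodings.

**Proposition 10.** There is an infinite family of polytopes (7), with coefficients of $O(m)$ bits, for which $\tau(Q)=2^{\Omega(m^{1/6-\epsilon})}$ for every $\epsilon>0$.

*Proof.* Let $z'$ and $z''$ be edge vectors of graphs on $r$ vertices. A Boolean circuit with $O(r^2\log r)$ NAND gates checks whether given vertex colors, written in binary, form a proper $(k-1)$-coloring of $z'$. A second circuit, with separate inputs and $O(r^2)$ NAND gates, checks whether a given vertex set is a clique of size at least $k$ in $z''$.

Represent a gate with inputs $w_1,w_2$ and output $w_3$ by the equation $w_1+w_2+2w_3-w_4=2$, where $w_4$ is a new 0-1 variable. Require both circuits to output 1. Add a further edge vector $z$ and the constraints $z-z'\le0$ and $z''-z\le0$. Let $Q'$ be the LP relaxation of the resulting system.

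This system has the form in Theorem 8, with $\nu=O(r^2\log r)$. The set $Z_1$ consists of the $(k-1)$-colorable graphs, and $Z_2$ of the graphs containing a $k$-clique. These sets are disjoint, so $Q'$ has no integer point. Theorems 8 and 9 give $\log r\cdot\log(r\,\tau(Q'))=\Omega((r/\log r)^{1/3})$, and hence

$$\log\tau(Q')=\Omega\!\left(r^{1/3}/\log^{4/3}r\right).$$

Introduce the slacks $z'-z$ and $z-z''$ as new variables. They lie in $[0,1]$ at every point of $Q'$. We now have $O(m)$ equations in $m=O(r^2\log r)$ variables, and we may assume that every variable occurs in some equation.

Multiply the $i$th equation by $8^{i-1}$ and add. At a 0-1 point, each residual is an integer of absolute value less than 8, so the weighted sum of the residuals vanishes only if all of them do. The aggregated equation therefore has no 0-1 solution. By the same argument, none of its coefficients is zero. Complementing the variables with negative coefficients gives a polytope $Q$ defined by one equation $g\xi=g_0$ with $g>0$.

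These steps define an affine map with integer coefficients that sends $Q'$ into $Q$. Substituting it into a refutation of $Q$ gives a refutation of $Q'$, so $\tau(Q)\ge\tau(Q')$. For large $r$ this exceeds 1, so $Q$ is nonempty and $0\le g_0\le\sum_{j=1}^m g_j$. The claimed bound follows from $m=O(r^2\log r)$. ■

**Theorem 11.** There is an infinite family of instances $KP(a,b)$, with $n$ variables and input length $O(n^2)$, with the following property. In every branch-and-cut tree that uses split branching and cuts (B1)–(B3), the number of nodes plus the number of split cuts is $2^{\Omega(n^{1/6-\epsilon})}$ for every $\epsilon>0$.

*Proof.* Apply Theorem 7 to the polytopes of Proposition 10. The instance (8) has $n=\Theta(m)$ variables, and each of its coefficients has $O(m)$ bits. ■

The exponent $1/6$ comes entirely from Proposition 10. Since $n=O(m)$ in Theorem 7, any stronger bound for subset-sum equations carries over with the same power of $n$. The proof also permits, without counting them, all cuts in Case 1 of Proposition 6. As $s>n/2049$, these include all valid inequalities with integer coefficients of absolute value at most $2^{n/2049}$.

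If the tree branches only on variables and uses no split cuts, then the trees in $\xi$ in the proof of Theorem 7 also branch only on variables. Jeroslow's equation $2\sum_j\xi_j=m$, with $m$ odd, needs at least $2^{(m+1)/2}$ leaves in such a tree. Starting from this equation, the same proof gives $2^{\Omega(n)}$ nodes for variable branching with all cuts (B1) and (B2).

Two limits should be noted. First, rule (B1) does not cover LCIs of an inequality that is invalid for $P\cap\Phi$, as a general branching constraint may be. Second, some restriction on the lifting is unavoidable. Balas and Zemel [1] show that simultaneous lifting combined with complementing produces every facet of $\operatorname{conv}(P)$, and with all facets the problem is solved at the root.
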